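\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{MedianMFG}}
\allowdisplaybreaks

\title{\bfseries Near-Optimal On-Policy Learning in Mean-Field Games\\ under Realizability}
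\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning in an unknown mean-field game. In each episode the learner deploys one Markov policy to the whole population, observes one agent who follows it, and pays the exploitability of that policy. The game belongs to a known class $\cM$ and depends continuously on the population. It need not be monotone or contractive. With $S$ states, $A$ actions and horizon $H$, we give an algorithm with regret $O(\sqrt{HSAT\log|\cM|})$ over $T$ episodes, and we prove a lower bound that matches it up to a factor $\sqrt{\log(HSA)}$. For classes of partial eluder dimension $d$, the regret is $\tilde O(H\sqrt{dT\log|\cM|})$. The algorithm changes its policy only $O(\log|\cM|)$ times. It also lowers the sample complexity of \citet{HHK} from order $H^7d\log^3|\cM|/\epsilon^2$ to order $H^2d\log|\cM|/\epsilon^2$, and it does not need their deviating agent.
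\end{abstract}

\section{Introduction}

Traffic networks, electricity markets and online platforms involve so many participants that their joint behavior cannot be modeled directly. \emph{Mean-field games} \citep{LL,HMC} describe such systems through one representative agent, whose transitions and rewards depend on the distribution of the population. When this dependence is unknown, an equilibrium has to be learned by recommending policies and watching what happens.

Exploration is delicate in this setting. If the population is told to try an unfamiliar route, the population distribution moves, and the route being measured is no longer the one we were unsure about. Most of the literature controls this feedback by assuming that the game is contractive or monotone.

\citet{HHK} showed that such assumptions are statistically unnecessary. Given a class $\cM$ containing the true game, they find an approximate equilibrium with a number of samples polynomial in $\log|\cM|$ and in a single-agent complexity measure. Their method holds the population at a reference policy while a separate agent deviates from it to explore. Some reference policies are chosen only because they distinguish between models, and can be far from equilibrium. The result therefore does not bound the loss of the population during learning. It also requires an agent who is willing to deviate, and its bound is much larger than the single-agent rate. This leaves the following problem.
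\begin{quote}\centering
\emph{Can a population learn an equilibrium of a general mean-field game from its own play with $\sqrt T$ regret, and what is the optimal rate?}
\end{quote}
We show that it can. For tabular games we determine the rate in all parameters, up to a factor $\sqrt{\log(HSA)}$.

\subsection{Our contributions}

When the population follows a Markov policy $\pi$, each agent faces a Markov decision process (MDP) $M^\star[\pi]$ with horizon $H$ and total reward in $[0,1]$. Let $\Gap(\pi)$ be the most that an agent can gain in this MDP by abandoning $\pi$. In episode $t$ the learner deploys $\pi_t$ and observes one trajectory of $\pi_t$ in $M^\star[\pi_t]$. Its regret is
\[
\Reg_T:=\sum_{t=1}^T\Gap(\pi_t).
\]
We assume that $M^\star$ lies in a known finite class $\cM$ of models, each continuous in the population. Rewards may be unknown and learned as part of the model, in which case $L_r=0$ below. They may also be a known $L_r$-Lipschitz function of the population, as in \citet{HHK}. Let $d$ be the partial eluder dimension of $\cM$, which measures the class of MDPs obtained by fixing the population's policy. Section~\ref{sec:setup} gives the definitions.

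\begin{thm}\label{thm:intro}
Let $\iota=\log(2|\cM|/\delta)$. With probability at least $1-\delta$, algorithm \alg{} changes its policy at most $9\iota$ times. Depending on its configuration, it guarantees
\[
\Reg_T=O\Big(\big(\sqrt{HSA}+HL_r\big)\sqrt{T\iota}\Big)
\qquad\text{or}\qquad
\Reg_T=O\Big(H\big(\sqrt d\,\log T+L_r\big)\sqrt{T\iota}\Big).
\]
\end{thm}

Neither bound depends on how sensitive the transitions are to the population. As far as we know, these are the first $\sqrt T$ regret bounds for general mean-field games whose exploration cost is that of a single-agent problem.

\paragraph{Other contributions.} We prove three further results.

\smallskip\noindent\textbf{(1).} There are tabular classes on which every learner has regret $\Omega(\sqrt{HSAT\log|\cM|/\log(HSA)})$, even with a deviating agent, for arbitrarily large $|\cM|$ (Theorem~\ref{thm:lower}). A single agent in a tabular MDP can achieve $\tilde O(\sqrt{HSAT})$ without any model class. So the mean field costs a factor of about $\sqrt{\log|\cM|}$.

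\smallskip\noindent\textbf{(2).} We obtain a faster and fully on-policy method for finding an $\epsilon$-equilibrium (Corollary~\ref{cor:pac}). The table compares the number of episodes, omitting other logarithmic factors and the scale at which $d$ is evaluated.
\begin{center}\small
\begin{tabular}{lccc}
\toprule
 & Episodes & Deviating agent & Regret bound\\
\midrule
\citet{HHK} & $H^7(1+HL_r)^2\,d\log^3|\cM|/\epsilon^2$ & used & none\\
This work, general & $H^2(d+L_r^2)\log|\cM|/\epsilon^2$ & not used & $\sqrt T$\\
This work, tabular & $(HSA+H^2L_r^2)\log|\cM|/\epsilon^2$ & not used & $\sqrt T$\\
Lower bound, tabular, $L_r=0$ & $HSA\log|\cM|/\epsilon^2$ & allowed & \\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{(3).} We show that a distribution over MDPs can be replaced by one MDP, a state-by-state \emph{median}, with only a constant-factor loss in trajectory error (Lemma~\ref{lem:median}). Averaging the kernels can lose a factor of $H$. The median gives both the optimal horizon dependence and the small number of policy changes.

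\subsection{Related work}

\paragraph{Learning in mean-field games.}
Most algorithms rely on contraction \citep{Guo19} or monotonicity \citep{Perrin}; see \citet{GL} for a recent account. For monotone games, \citet{HZ} bound the cumulative equilibrium gap by order $T^{11/12}$, or $T^{3/4}$ under strong monotonicity. \citet{HYH} treat general games with a model class. Their bounds involve an eluder dimension that also ranges over population distributions, which can be exponential in $S$. The closest work is \citet{HHK}, who introduce the partial dimension that we use. They also use a fixed-point argument and a majority rule, which picks a ``central model'' from $\cM$. Our majority rule acts on each transition separately, and our fixed point includes the exploration itself.

\paragraph{From estimation to decisions.}
Bounding the regret of each round by its estimation error is the approach of \citet{FR} and \citet{FKQR}. \citet{Levy} implement it in contextual MDPs with a logarithmic barrier on occupancy measures. Our exploration program adapts the convex program of \citet{SK} for dueling bandits. We prove feasibility as they do, by exchanging minimum and maximum and letting the learner copy the comparator. \citet{FFGR} use a fixed-point theorem to combine single-agent exploration rules in games with finitely many players.

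\paragraph{Technical tools.}
We use a tempered posterior \citep{Zhang06} and a median in a metric space \citep{HS}. Our coverage function is the ratio that defines the generalized eluder dimension \citep{AJZ}. We bound it through a relation between eluder dimension and disagreement coefficients due to \citet{FRSX}. Lemma~\ref{lem:chain} is a discrete form of classical estimates for Hellinger processes \citep{JS}; see also \citet{Jayram}. We include proofs of all of these in the forms we need.

\section{Problem Setup}\label{sec:setup}

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$, and let $\Delta(X)$ be the set of distributions on a finite set $X$. The Hellinger distance $\rho$ is defined by $\rho^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$. It is a metric, $\rho^2$ is convex in each argument, and the total variation distance satisfies $\TV\le\sqrt2\rho$.

\subsection{Mean-Field Models}

Fix finite sets $\cS$ and $\cA$ of sizes $S$ and $A$, a horizon $H$, and a known initial distribution $\mu_1$. Let $\cZ_h=\{h\}\times\cS\times\cA$ and $\cZ=\bigcup_h\cZ_h$. An \emph{outcome} $o=(y,s')\in\cO=\mathcal Y\times\cS$ consists of a signal from a finite set and the next state. An MDP is a tuple $P=(P_z)_{z\in\cZ}\in\Delta(\cO)^{\cZ}$. Let $\Pi$ be the set of randomized Markov policies.

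Running $\sigma\in\Pi$ in $P$ produces a trajectory $(z_1,o_1,\dots,z_H,o_H)$ with law $\PP^{P,\sigma}$. We write $q^{P,\sigma}(z)$ for the probability of visiting $z$, and $\mu^{P,\sigma}_h$ for the law of the state at step $h$. We set
\[
\rho_\sigma(P,Q):=\rho(\PP^{P,\sigma},\PP^{Q,\sigma}).
\]
The set $\Omega(P)=\{q^{P,\sigma}:\sigma\in\Pi\}$ is the polytope of $\nu\in\mathcal N:=\prod_h\Delta(\cZ_h)$ satisfying
\begin{equation}\label{eq:flow}
\sum_a\nu(1,s,a)=\mu_1(s),\qquad
\sum_a\nu(h+1,s,a)=\sum_{z\in\cZ_h}\sum_y\nu(z)P_z(y,s)\quad(h<H).
\end{equation}

A \emph{mean-field model} $M$ specifies kernels $P^M_z(\cdot\mid\mu)\in\Delta(\cO)$ that depend on the population's state distribution $\mu\in\Delta(\cS)$. A population policy $\pi$ determines $\mu_1,\dots,\mu_H$ recursively: $\mu_{h+1}$ is the law of the next state when $s\sim\mu_h$, $a\sim\pi_h(\cdot\mid s)$ and $o\sim P^M_{(h,s,a)}(\cdot\mid\mu_h)$. An individual then faces the MDP $M[\pi]$ given by $M[\pi]_z=P^M_z(\cdot\mid\mu_h)$ for $z\in\cZ_h$. Note that $\mu_h=\mu_h^{M[\pi],\pi}$.

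The reward at step $h$ is $r(z_h,o_h,\mu_h)\in[0,1/H]$, where $r$ is known and $L_r$-Lipschitz in $\mu_h$ for the $\ell_1$ norm. For a sequence $\mu=(\mu_h)_h$, let $J(P,\mu,\sigma)=\E^{P,\sigma}\sum_hr(z_h,o_h,\mu_h)$. Taking $|\mathcal Y|=1$ gives the setting of \citet{HHK}. Unknown rewards are covered by taking $\mathcal Y=\{0,1\}$ and $r=y/H$, after randomized rounding of the observed reward. In that case $L_r=0$, however strongly the mean reward depends on the population.

\subsection{Protocol and Objective}

\begin{assum}[Realizability and continuity]\label{as:main}
The learner knows a finite class $\cM$ containing the true model $M^\star$. For each $M\in\cM$, the map $\pi\mapsto M[\pi]$ is continuous.
\end{assum}

Continuity holds whenever the kernels are continuous in $\mu$. The number of episodes $T\ge2$ is known. In episode $t$ the learner chooses $\pi_t\in\Pi$ and observes one trajectory $\omega_t\sim\PP^{M^\star[\pi_t],\pi_t}$. It does not observe the population distribution.

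\paragraph{Objective: cumulative exploitability.} With $P^\star=M^\star[\pi]$ and $\mu^\star=\mu^{P^\star,\pi}$, define
\[
\Gap(\pi)=\max_{\sigma\in\Pi}J(P^\star,\mu^\star,\sigma)-J(P^\star,\mu^\star,\pi).
\]
The regret is $\Reg_T=\sum_t\Gap(\pi_t)$, and $\pi$ is an \emph{$\epsilon$-equilibrium} if $\Gap(\pi)\le\epsilon$.

\paragraph{Partial eluder dimension.} Let $\cG_{\pi,h}$ be the set of functions $z\mapsto\TV(M[\pi]_z,M'[\pi]_z)$ on $\cZ_h$, for $M,M'\in\cM$. A sequence $z^1,\dots,z^n\in\cZ_h$ is \emph{$\alpha$-independent} if for each $i$ some $g\in\cG_{\pi,h}$ has $g(z^i)>\alpha$ and $\sum_{j<i}g(z^j)^2\le\alpha^2$. Let $d\ge1$ bound the length of such sequences for all $\pi$, $h$ and $\alpha\ge T^{-1/2}$. This is the partial model-based eluder dimension of \citet{HHK}, with the usual maximum over scales \citep{RV}. One can always take $d\le SA$, and \citet{HHK} bound the dimension of linear models by their feature dimension up to logarithms.

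\begin{rem}[Performative reinforcement learning]
Our upper bounds use a model only through the continuous map $\pi\mapsto M[\pi]$. They therefore hold for any environment that responds continuously to the deployed policy. In the terminology of \citet{MTR}, $\Gap$ then measures the failure of performative stability.
\end{rem}

\section{Warm up: One-Step Games}

Suppose each agent takes a single action. If the population plays $p\in\Delta(\cA)$, action $a$ has mean reward $f_a(p)$. Let $\hat f$ be a continuous estimate of $f$, and let $\gamma>0$. The map
\[
p\mapsto\arg\max_{q\in\Delta(\cA)}\Big\{\ip{q}{\hat f(p)}+\frac1\gamma\sum_a\log q_a\Big\}
\]
is continuous, so it has a fixed point $p$. The first-order conditions at $p$ read
\[
\hat f_a(p)-\ip{p}{\hat f(p)}+\frac1{\gamma p_a}=\frac A\gamma\qquad\text{for all }a.
\]
Put $e=f(p)-\hat f(p)$. We have $|e_a|\le\frac1{\gamma p_a}+\frac\gamma4p_ae_a^2$ and $|\ip pe|\le\frac1\gamma+\frac\gamma4\sum_bp_be_b^2$. Hence
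\[
\Gap(p)\le\frac{A+1}\gamma+\frac\gamma2\,\E_{a\sim p}\big(f_a(p)-\hat f_a(p)\big)^2.
\]
The right side involves the error of $\hat f$ only at the deployed population and on the actions that it plays. Online regression controls exactly this error, so the space of populations never has to be explored.

To extend this argument to $H$ steps with Markov policies, the estimate must be a single MDP for each $\pi$. A posterior gives a distribution over MDPs instead. Picking one of them breaks continuity, and averaging their kernels is inaccurate. For example, if models of total weight $\alpha$ predict an impossible outcome at every step and the rest are correct, then the mean squared Hellinger error is $\alpha$. The averaged MDP has error of order $\min\{1,H\alpha\}$.

\section{Main Result: General Model Classes}\label{sec:main}

The algorithm combines a reference MDP, an exploration program, and a fixed point that makes the two consistent.

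\paragraph{The reference MDP.}
We start by relating trajectory error to one-step errors. The next lemma is proved in Appendix~\ref{app:chain}.

\begin{lem}\label{lem:chain}
For MDPs $P,Q$ and $\sigma\in\Pi$, let $X=\min\{1,\sum_h\rho^2(P_{z_h},Q_{z_h})\}$. Then
\[
\tfrac1{10}\,\E^{P,\sigma}X\le\rho_\sigma^2(P,Q)\le12\,\E^{P,\sigma}X.
\]
\end{lem}

Fix weights $w\in\Delta(\cM)$. For $\pi\in\Pi$, $z\in\cZ$ and $p\in\Delta(\cO)$, let
\[
\phi_{\pi,z}(p)=\min_{G\subseteq\cM:\,w(G)>1/2}\ \max_{M\in G}\ \rho(M[\pi]_z,p).
\]
This is the radius of the smallest ball around $p$ that contains a majority of the predictions at $z$. The set of \emph{median MDPs} is
\[
\Med_w(\pi)=\big\{\bar P:\ \rho(\bar P_z,p)\le2\phi_{\pi,z}(p)\ \text{ for all }z\in\cZ,\ p\in\Delta(\cO)\big\}.
\]

\begin{lem}\label{lem:median}
The correspondence $\Med_w$ has nonempty convex values and a closed graph. If $\bar P\in\Med_w(\pi)$ and $\TV(w',w)\le1/4$, then for every MDP $P$,
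\[
\rho^2_\pi(P,\bar P)\le1920\ \E_{M\sim w'}\,\rho^2_\pi(P,M[\pi]).
\]
\end{lem}

\begin{proof}
Any two majorities intersect, so $\rho(p',p)\le\phi_{\pi,z}(p')+\phi_{\pi,z}(p)$ for all $p,p'$. Choosing each $\bar P_z$ to minimize $\phi_{\pi,z}$ therefore gives a median. Hellinger balls are convex, so $\Med_w(\pi)$ is convex. The graph is closed because $\phi_{\pi,z}(p)$ is continuous in $(\pi,p)$.

Let $\bar e(z)=\rho^2(P_z,\bar P_z)$ and $e_M(z)=\rho^2(P_z,M[\pi]_z)$. The models at distance strictly less than $\phi_{\pi,z}(P_z)$ from $P_z$ do not form a majority under $w$. Since $\phi_{\pi,z}(P_z)^2\ge\bar e(z)/4$, we get
\begin{equation}\label{eq:quarter}
w'\{M:e_M(z)\ge\bar e(z)/4\}\ge\tfrac12-\tfrac14=\tfrac14\qquad\text{for every }z.
\end{equation}
Fix a trajectory. Choose $b_h\in[0,\bar e(z_h)]$ with $\sum_hb_h=\bar X:=\min\{1,\sum_h\bar e(z_h)\}$. Then
\[
X_M:=\min\Big\{1,\sum_he_M(z_h)\Big\}\ \ge\ \sum_h\frac{b_h}4\,\one\{e_M(z_h)\ge\bar e(z_h)/4\},
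\]
because the right side is at most $1$ and at most $\sum_he_M(z_h)$. By \eqref{eq:quarter}, $\E_{M\sim w'}X_M\ge\bar X/16$. Both sides of Lemma~\ref{lem:chain} now give
\[
\rho_\pi^2(P,\bar P)\le12\,\E^{P,\pi}\bar X\le192\,\E_{M\sim w'}\E^{P,\pi}X_M\le1920\,\E_{M\sim w'}\rho_\pi^2(P,M[\pi]).\qedhere
\]
\end{proof}

\paragraph{The exploration program.}
The algorithm has two configurations. Each consists of a metric and two numbers:
\begin{center}
\begin{tabular}{llll}
tabular: & $\dist=\rho$, & $\kappa=1$, & $D=SA$;\\
general: & $\dist=\TV$, & $\kappa=H$, & $D=10+32\,d\log_2(4T)\log T$.
\end{tabular}
\end{center}
Given a policy $\pi$ and an MDP $\bar P$, let $\Delta_M(z)=\dist(M[\pi]_z,\bar P_z)$. For $\nu\in\mathcal N$ and $z\in\cZ_h$, define
\[
c_z(\nu)=\max_{M\in\cM}\ \frac{\Delta_M(z)^2}{1/T+\sum_{z'\in\cZ_h}\nu(z')\Delta_M(z')^2}.
\]
This is large when some model differs from $\bar P$ at $z$ in a way that data from $\nu$ would not reveal. It is convex in $\nu$ and jointly continuous in $(\pi,\bar P,\nu)$. Every distribution covers itself well, as we show in Appendix~\ref{app:cover}.

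\begin{lem}\label{lem:cover}
In both configurations, $\ip{\nu}{c(\nu)}\le HD$ for all $\pi$, $\bar P$ and $\nu\in\mathcal N$.
\end{lem}

We seek a policy that is nearly optimal in its own reference MDP and covers every deviation that looks competitive there.

\begin{lem}\label{lem:fixed}
For every $w\in\Delta(\cM)$ and $\gamma>0$, there are $\pi\in\Pi$ and $\bar P\in\Med_w(\pi)$ such that, with $\bar\mu=\mu^{\bar P,\pi}$,
\begin{equation}\label{eq:program}
J(\bar P,\bar\mu,\sigma)-J(\bar P,\bar\mu,\pi)+\frac1\gamma\big\langle q^{\bar P,\sigma},c(q^{\bar P,\pi})\big\rangle\le\frac{HD}\gamma
\qquad\text{for all }\sigma\in\Pi.
\end{equation}
\end{lem}

\begin{proof}
First fix an arbitrary pair $(\pi,\bar P)$. For $z\in\cZ_h$ let $\bar r(z)=\E_{o\sim\bar P_z}r(z,o,\mu_h^{\bar P,\pi})$, and put
\[
F(\nu,q)=\ip{q-\nu}{\bar r}+\tfrac1\gamma\ip q{c(\nu)}.
\]
This function is continuous, convex in $\nu$ and affine in $q$. Following \citet{SK}, we apply the minimax theorem and then take $\nu=q$. By Lemma~\ref{lem:cover},
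\[
\min_{\nu\in\Omega(\bar P)}\max_{q\in\Omega(\bar P)}F(\nu,q)=\max_q\min_\nu F(\nu,q)\le\max_qF(q,q)\le\frac{HD}\gamma.
\]
So the set
\[
\mathrm{Occ}(\pi,\bar P)=\big\{\nu\in\Omega(\bar P):F(\nu,q^{\bar P,\sigma})\le HD/\gamma\ \text{ for all }\sigma\in\Pi\big\}
\]
is nonempty and convex. Its graph is closed, since \eqref{eq:flow} and the inequality for each fixed $\sigma$ are closed conditions on $(\pi,\bar P,\nu)$. Next, for $\nu\in\mathcal N$ let
\[
\mathrm{Pol}(\nu)=\Big\{\pi\in\Pi:\ \pi_h(a\mid s)\sum_{a'}\nu(h,s,a')=\nu(h,s,a)\ \text{ for all }h,s,a\Big\}.
\]
This correspondence also has nonempty convex values and a closed graph.

By Kakutani's theorem, the correspondence
\[
(\pi,\bar P,\nu)\ \mapsto\ \mathrm{Pol}(\nu)\times\Med_w(\pi)\times\mathrm{Occ}(\pi,\bar P)
\]
has a fixed point in the compact convex set $\Pi\times\Delta(\cO)^\cZ\times\mathcal N$. At this point $\nu\in\Omega(\bar P)$ and $\pi\in\mathrm{Pol}(\nu)$, so induction on $h$ gives $\nu=q^{\bar P,\pi}$. The inequalities defining $\mathrm{Occ}$ are then exactly \eqref{eq:program}.
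\end{proof}

The exploitability of such a policy is controlled by the error of $\bar P$ on the trajectories that we observe.

\begin{lem}\label{lem:round}
Suppose $(\pi,\bar P)$ satisfies \eqref{eq:program}, and let $\xi=\rho_\pi^2(\bar P,M^\star[\pi])$. Then
\[
\Gap(\pi)\le\frac{HD}\gamma+6\gamma\kappa\Big(\frac1T+20\xi\Big)+(1+4HL_r)\sqrt{2\xi}.
\]
\end{lem}

\begin{proof}
Write $P^\star=M^\star[\pi]$, $\nu=q^{\bar P,\pi}$ and $\Delta_\star=\Delta_{M^\star}$. In both configurations $\Delta_\star(z)^2\le2\rho^2(\bar P_z,P_z^\star)$. Each single summand in Lemma~\ref{lem:chain} is at most $X$, so $\sum_{z\in\cZ_h}\nu(z)\Delta_\star(z)^2\le20\xi$ for every $h$. Since $M^\star\in\cM$, the definition of $c$ yields
\begin{equation}\label{eq:pointwise}
\Delta_\star(z)^2\le c_z(\nu)\,(1/T+20\xi)\qquad\text{for all }z\in\cZ.
\end{equation}

Fix $\sigma\in\Pi$, and let $q=q^{\bar P,\sigma}$ and $v=\TV(\PP^{\bar P,\sigma},\PP^{P^\star,\sigma})$. We claim that $v^2\le24\kappa\ip q{\Delta_\star^2}$. In the tabular configuration this follows from $\TV\le\sqrt2\rho$ and Lemma~\ref{lem:chain}. In the general configuration, coupling the two trajectories step by step gives $v\le\ip q{\Delta_\star}$. The claim then follows from Cauchy--Schwarz, since $q$ has total mass $H$.

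Returns lie in $[0,1]$. By the claim, \eqref{eq:pointwise} and the AM--GM inequality,
\[
J(P^\star,\bar\mu,\sigma)-J(\bar P,\bar\mu,\sigma)\le v\le\frac1\gamma\ip q{c(\nu)}+6\gamma\kappa(1/T+20\xi).
\]
Also $J(\bar P,\bar\mu,\pi)-J(P^\star,\bar\mu,\pi)\le\sqrt{2\xi}$. Adding these two inequalities to \eqref{eq:program} cancels the coverage term:
\[
J(P^\star,\bar\mu,\sigma)-J(P^\star,\bar\mu,\pi)\le\frac{HD}\gamma+6\gamma\kappa(1/T+20\xi)+\sqrt{2\xi}.
\]
Finally, $\bar\mu_h$ and $\mu_h^\star$ are marginals of $\PP^{\bar P,\pi}$ and $\PP^{P^\star,\pi}$, so $\|\bar\mu_h-\mu^\star_h\|_1\le2\sqrt{2\xi}$. Replacing $\bar\mu$ by $\mu^\star$ changes each of the two values by at most $2HL_r\sqrt{2\xi}$.
\end{proof}

Algorithm~\ref{alg:main} takes $w$ to be a tempered posterior. Lemma~\ref{lem:median} tolerates a change of $1/4$ in the weights, so the policy is recomputed only when the posterior has moved that far.

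\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} class $\cM$, number of episodes $T$, a configuration, and $\gamma>0$.
\STATE Let $w_1$ be uniform on $\cM$.
\FOR{$t=1,\dots,T$}
\IF{$t=1$ or $\TV(w_t,w)>1/4$}
\STATE Set $w\gets w_t$. Find $\pi\in\Pi$ and $\bar P\in\Med_w(\pi)$ satisfying \eqref{eq:program}.
\ENDIF
\STATE Set $(\pi_t,\bar P_t)=(\pi,\bar P)$. Deploy $\pi_t$ and observe the trajectory $\omega_t$.
\STATE Set $w_{t+1}(M)\propto w_t(M)\sqrt{\PP^{M[\pi_t],\pi_t}(\omega_t)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:main} hold, let $\delta\in(0,1)$, and put $\iota=\log(2|\cM|/\delta)$ and $\gamma=\sqrt{HDT/(\kappa\iota)}$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} changes its policy at most $9\iota$ times and satisfies
\[
\Reg_T\le C\big(\sqrt{\kappa HD}+HL_r\big)\sqrt{T\iota},
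\]
where $C$ is an absolute constant.
\end{thm}

The proof sums Lemma~\ref{lem:round} over the episodes and appears in Appendix~\ref{app:main}. Substituting the two configurations gives Theorem~\ref{thm:intro}. A short validation stage, described in Appendix~\ref{app:pac}, extracts a single policy.

\begin{cor}\label{cor:pac}
There is a procedure that uses $(1+\lceil\log_2(1/\delta)\rceil)\,T$ on-policy episodes and returns $\hat\pi\in\Pi$ such that, with probability at least $1-3\delta$,
\[
\Gap(\hat\pi)=O\Big(\big(\sqrt{\kappa HD}+HL_r\big)\sqrt{\iota/T}\Big).
\]
\end{cor}

\begin{rem}[Computational complexity]
Our guarantees are statistical. The algorithm keeps a weight for every model and solves $O(\iota)$ fixed-point problems. Some computational difficulty is expected, since finding an equilibrium of a known Lipschitz mean-field game is already PPAD-hard \citep{YGH}.
\end{rem}

\section{Discussion: The Price of the Mean Field}\label{sec:lower}

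With our normalization, a single agent in a tabular MDP can achieve regret $\tilde O(\sqrt{HSAT})$ \citep{ZCLD}. One might hope that $\log|\cM|$ enters Theorem~\ref{thm:intro} only additively, or that a deviating agent removes it. Neither is possible.

\begin{thm}\label{thm:lower}
Let $S\ge256$, $A\ge2$, $H\ge4\log_2S$ and $N\ge HSA$, and put $B=HSA\log N/\log(HSA)$. There is an absolute constant $c>0$ for which the following hold, even if the observed agent may follow any policy of the learner's choice.
\begin{enumerate}
\item For each $T\ge HSA\log N$, there is a class of at most $N$ mean-field models on which every learner has worst-case expected regret at least $c\sqrt{BT}$.
\item For each $\epsilon\le1/100$, there is such a class on which any learner that finds an $\epsilon$-equilibrium with probability $3/4$ needs a budget of at least $cB/\epsilon^2$ episodes.
\end{enumerate}
In both classes $L_r=0$ and the kernels are continuous in the population distribution.
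\end{thm}

In the construction, each agent chooses one of two sides and then one of $K=\Theta(HSA)$ arms. At an equilibrium, the fraction $x$ of the population on side $1$ must lie in a small interval, whose address is a hidden word in $[K]^L$. When $x$ matches the first $\ell-1$ letters, the arm named by the next letter is slightly better than the others. The learner must therefore solve about $L\approx\log N/\log K$ bandit problems in succession. Appendix~\ref{app:lower} gives the proof.

Three questions remain. The tabular bounds differ by $\sqrt{\log(HSA)}$. For general classes, Theorem~\ref{thm:lower} with $d=SA$ shows that our dependence on $d$, $T$ and $\log|\cM|$ is tight up to logarithms, but it leaves a factor $\sqrt H$. Finally, the hard instances have Lipschitz constants polynomial in $N$, and we do not know the optimal rate when the transitions depend only mildly on the population.

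\appendix

\section{Appendix for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

All expectations are under $\PP^{P,\sigma}$. Let $e_h=\rho^2(P_{z_h},Q_{z_h})$ and
\[
W_0=1,\qquad W_h=\prod_{j\le h}\sqrt{Q_{z_j}(o_j)/P_{z_j}(o_j)}.
\]
For $h<H$, let $\mathcal F_h$ be generated by $(z_1,o_1,\dots,z_h,o_h,z_{h+1})$, and let $\mathcal F_H$ be generated by the whole trajectory. Then $e_h$ is $\mathcal F_{h-1}$-measurable, and
\[
\E[W_h\mid\mathcal F_{h-1}]=(1-e_h)W_{h-1},\qquad \E[W_h^2\mid\mathcal F_{h-1}]\le W_{h-1}^2.
\]
Moreover $R:=\rho_\sigma^2(P,Q)=1-\E W_H$. For every stopping time $\tau\in\{0,\dots,H\}$ it follows that
\begin{equation}\label{eq:stop}
\tfrac12\E(1-W_\tau)^2\ \le\ 1-\E W_\tau\ =\ \E\sum_{h\le\tau}W_{h-1}e_h\ \le\ R.
\end{equation}

\emph{First inequality.} Let $\tau$ be the first $h$ with $W_h<1/2$, or $H$ if there is none. Then $X\le\one\{W_\tau<1/2\}+\sum_{h\le\tau}e_h$. By \eqref{eq:stop}, the first term has expectation at most $4\E(1-W_\tau)^2\le8R$. The second has expectation at most $2R$, because $W_{h-1}\ge1/2$ for $h\le\tau$. So $\E X\le10R$.

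\emph{Second inequality.} Let $\tau$ be the first $h\in\{0,\dots,H-1\}$ with $W_h>2$ or $e_1+\dots+e_{h+1}>1$, or $H$ if there is none. Then $\sum_{h\le\tau}e_h\le X$, and $W_{h-1}\le2$ for $h\le\tau$. So \eqref{eq:stop} gives
\[
1-\E W_\tau\le2\E X,\qquad\E(1-W_\tau)^2\le4\E X.
\]
Suppose $\tau<H$. If $W_\tau>2$, then $W_\tau\le2(1-W_\tau)^2$. Otherwise $X=1$ and $W_\tau\le2X$. Thus $W_\tau-W_H\le2(1-W_\tau)^2+2X$ in every case, and
\[
R=(1-\E W_\tau)+\E(W_\tau-W_H)\le(2+8+2)\,\E X.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

It suffices to show $\sum_{z\in\cZ_h}\nu(z)c_z(\nu)\le D$ for each $h$. We always have $\nu(z)c_z(\nu)\le1$, which settles the tabular configuration. For the general one, regard $\nu$ as a distribution on $\cZ_h$, and write $\|g\|^2=\E_{z\sim\nu}g(z)^2$ and $\cG=\cG_{\pi,h}$.

\emph{Step 1.} For $b>0$ and $\alpha\ge T^{-1/2}$, let $U$ be the set of $z$ for which some $g_z\in\cG$ has $\|g_z\|^2\le b$ and $g_z(z)>\alpha$. We claim that
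\begin{equation}\label{eq:dis}
\nu(U)\le2db/\alpha^2.
\end{equation}
Draw $z^1,\dots,z^n$ independently from $\nu$, with $n=\lceil\alpha^2/b\rceil$. Keep index $i$ if $z^i\in U$ and $\sum_{j<i}g_{z^i}(z^j)^2\le\alpha^2$. The kept points form an $\alpha$-independent sequence, so there are at most $d$ of them. By Markov's inequality conditional on $z^i$, index $i$ is kept with probability at least $\nu(U)(1-(i-1)b/\alpha^2)$. Summing over $i$ gives $d\ge\nu(U)n/2$, which proves \eqref{eq:dis}.

\emph{Step 2.} Let $\Lambda(z)=\max_{g\in\cG}g(z)^2/(1/T+\|g\|^2)$, so that $\Lambda\le T$. Each $g$ satisfies $2^{j-1}/T\le1/T+\|g\|^2<2^j/T$ for some integer $1\le j\le\log_2(4T)$. For $\lambda\ge1$, apply \eqref{eq:dis} with $b=2^j/T$ and $\alpha^2=\lambda2^{j-1}/T$, and sum over $j$. This gives $\nu\{\Lambda>\lambda\}\le4d\log_2(4T)/\lambda$. Integrating over $\lambda\in[1,T]$,
\[
\E_\nu\Lambda\le1+4d\log_2(4T)\log T.
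\]

\emph{Step 3.} Let $M_0$ minimize $\|\Delta_M\|$ over $\cM$. For $M\in\cM$, let $g\in\cG$ correspond to the pair $(M,M_0)$. The triangle inequality gives $\Delta_M^2\le2g^2+2\Delta_{M_0}^2$ and $\|g\|\le2\|\Delta_M\|$. Hence
\[
c_z(\nu)\le8\Lambda(z)+\frac{2\Delta_{M_0}(z)^2}{1/T+\|\Delta_{M_0}\|^2}.
\]
The expectation of the right side is at most $8\E_\nu\Lambda+2\le D$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The algorithm is well defined by Lemma~\ref{lem:fixed}. Let
\[
\ell_t(M)=\prod_{i\le t}\sqrt{\frac{\PP^{M[\pi_i],\pi_i}(\omega_i)}{\PP^{M^\star[\pi_i],\pi_i}(\omega_i)}},
\qquad Z_t=\frac1{|\cM|}\sum_M\ell_t(M).
\]
Then $w_{t+1}\propto\ell_t$ and $Z_0=1$. Since $\ell_t(M^\star)=1$, we have $Z_t\ge1/|\cM|$.

\paragraph{Regret.} Let $u_t=\E_{M\sim w_t}\rho^2_{\pi_t}(M^\star[\pi_t],M[\pi_t])$. Given the first $t-1$ episodes, $Z_t$ has mean $(1-u_t)Z_{t-1}$. So $Z_t\exp(\sum_{i\le t}u_i)$ is a nonnegative supermartingale. By Markov's inequality, $\sum_tu_t\le\iota$ with probability at least $1-\delta/2$.

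In every episode, $\bar P_t\in\Med_w(\pi_t)$ for some $w$ with $\TV(w_t,w)\le1/4$. On the event above, Lemma~\ref{lem:median} shows that $\xi_t:=\rho_{\pi_t}^2(\bar P_t,M^\star[\pi_t])$ satisfies
\begin{equation}\label{eq:est}
\sum_{t=1}^T\xi_t\le1920\,\iota.
\end{equation}
Lemma~\ref{lem:round} and Cauchy--Schwarz then give
\[
\Reg_T\le\frac{HDT}\gamma+6\gamma\kappa\,(1+38400\,\iota)+(1+4HL_r)\sqrt{3840\,T\iota}.
\]
The stated bound follows from the choice of $\gamma$, since $\iota\ge\log2$ and $\kappa HD\ge1$.

\paragraph{Policy changes.} Say that a \emph{reset} occurs after episode $t$ if $\TV(w_{t+1},w)>1/4$ for the stored weights $w$. At time $t$, let $n$ be the number of resets so far, and let $s\le t$ be the time of the latest one, with $s=0$ initially. The stored weights are $w=w_{s+1}$. On their support put $R(M)=\ell_t(M)/\ell_s(M)$, and define
\[
Y=(5/4)^n\,Z_s^2\ \E_{M\sim w}R(M)^2.
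\]
Initially $Y=1$. An episode multiplies each $R(M)^2$ by a likelihood ratio of conditional mean at most one, so it does not increase $Y$ in expectation.

A reset does not increase $Y$ either. Indeed, $Z_t=Z_s\E_wR$ and $w_{t+1}=wR/\E_wR$. At a reset,
\[
\frac14<\big(2\,\TV(w_{t+1},w)\big)^2=\Big(\E_w\Big|\frac R{\E_wR}-1\Big|\Big)^2\le\frac{\E_wR^2}{(\E_wR)^2}-1.
\]
So the new value $(5/4)^{n+1}Z_t^2$ is at most the old one.

At time $T$ we therefore have $\E Y\le1$, while $Y\ge(5/4)^nZ_T^2\ge(5/4)^n/|\cM|^2$ by Jensen's inequality. With probability at least $1-\delta/2$,
\[
n\le\frac{\log(2|\cM|^2/\delta)}{\log(5/4)}\le9\iota.
\]
A union bound finishes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:pac}}\label{app:pac}

Run Algorithm~\ref{alg:main}, and draw $k=\lceil\log_2(1/\delta)\rceil$ indices independently and uniformly from $[T]$. On the event \eqref{eq:est}, at least half of all indices have $\xi_t\le3840\,\iota/T$. With probability at least $1-\delta$, one of these is drawn.

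For each drawn index $t$, deploy $\pi_t$ for $T$ fresh episodes, and let $\hat M_t\in\cM$ maximize their likelihood. By Markov's inequality for the square root of the likelihood ratio, a model $M$ is at least as likely as $M^\star$ with probability at most $\exp(-T\rho^2_{\pi_t}(M[\pi_t],M^\star[\pi_t]))$. So with probability at least $1-\delta$, every drawn $t$ satisfies
\[
\rho^2_{\pi_t}(\hat M_t[\pi_t],M^\star[\pi_t])\le\frac{\log(k|\cM|/\delta)}T\le\frac{2\iota}T.
\]
Return the policy $\pi_t$ whose drawn index minimizes $\rho_{\pi_t}(\bar P_t,\hat M_t[\pi_t])$. By the triangle inequality, this index has $\sqrt{\xi_t}\le\sqrt{3840\,\iota/T}+2\sqrt{2\iota/T}$. Lemma~\ref{lem:round} gives the result.\qed

\section{Appendix for Section~\ref{sec:lower}}\label{app:lower}

\subsection{The Hard Instances}

\paragraph{Sides and arms.} We use two copies of the waiting-state construction of \citet{DMKV}. Let $W=\lfloor H/4\rfloor$ and $k=\lfloor\log_2((S-5)/4)\rfloor$. All agents start in one state, where their first action selects a side $u\in\{0,1\}$. They stay on that side for the rest of the episode. Each side has a waiting state, a complete binary tree of depth $k$, and two absorbing states called good and bad. This uses $2^{k+2}+5\le S$ states, and any others are unreachable.

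An agent is in the waiting state at step $2$. It chooses a step in $\{2,\dots,W+1\}$ at which to move to the root, and is forced to move at step $W+1$. It then descends to a leaf of its choice and takes an action there, which sends it to the good or the bad state. All earlier transitions are deterministic. The leaf action occurs by step $W+k+2\le H/2$. The reward is $1/H$ at each step $h>H/2$ spent in a good state, and zero otherwise. Reaching a good state is thus worth a fixed amount of at least $1/2$.

Call the triple (step, leaf, action) of the leaf move an \emph{arm}. Each side has $K=W2^kA$ arms, where $\max\{512,HSA/45\}\le K\le HSA$. Every pair $(u,i)\in\{0,1\}\times[K]$ is selected by some deterministic Markov policy. Let $x$ be the population mass on side $1$. It is a linear function of $\mu_h$ for each $h\ge2$, and it is determined by the first step of the population policy.

\paragraph{Nested intervals.} Let $L=\lfloor\log N/\log K\rfloor\ge1$, so that $KL=\Omega(B)$. For the empty word, put $C_\emptyset=[0,1]$, $I_\emptyset=[1/3,2/3]$ and $g_\emptyset\equiv1$. Given a word $v$ over $[K]$, cut $I_v$ into $K$ equal pieces with interiors $C_{v1},\dots,C_{vK}$. Let $I_{vi}$ be the closed middle third of $C_{vi}$. Let $g_{vi}$ equal $1$ on $I_{vi}$, vanish outside $C_{vi}$, and be linear on the two remaining thirds.

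For $\theta\in[K]^L$, let $\theta^\ell$ be its prefix of length $\ell$. Then $g_{\theta^0}\ge g_{\theta^1}\ge\dots\ge g_{\theta^L}$, and at any $x$ at most one of these lies strictly between $0$ and $1$. Let $u_\theta(x)$ be $1$ if $x$ is below the midpoint of $I_\theta$, and $0$ otherwise. Define
\begin{equation}\label{eq:bonus}
\beta_\theta(x,u,i)=\one\{u=u_\theta(x)\}\sum_{\ell=1}^L\big(g_{\theta^{\ell-1}}(x)-g_{\theta^\ell}(x)\big)\,\one\{i=\theta_\ell\}\ \in[0,1].
\end{equation}
The sum vanishes on $I_\theta$, so $\beta_\theta$ is continuous in $x$.

Fix an integer $n\ge1$ and let $\alpha=(32n)^{-1/2}$. In model $M_\theta$, arm $i$ on side $u$ leads to the good state with probability $1/2+\alpha\beta_\theta(x,u,i)$. There are $K^L\le N$ models.

\paragraph{Exploitability.} Suppose $x\notin C_\theta$. Then the $L$ differences in \eqref{eq:bonus} sum to one and at most two are nonzero. So some arm on side $u_\theta(x)$ has $\beta_\theta\ge1/2$. The other side has $\beta_\theta=0$, and it holds at least a third of the population because $I_\theta\subset[1/3,2/3]$. Therefore
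\begin{equation}\label{eq:gaplow}
x\notin C_\theta\quad\Longrightarrow\quad\Gap(\pi)\ge\tfrac12\cdot\tfrac\alpha2\cdot\tfrac13=\tfrac\alpha{12}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

In episode $t$ we let the learner choose both $x_t$ and the pair $(u_t,i_t)$ of the observed agent. The only new information is whether that agent reaches the good state. Draw $\theta$ uniformly from $[K]^L$. Once the learner has finished, continue forever with $x_t$ uniform on $[0,1]$, so that all stopping times below are finite almost surely.

For $\ell\in[L]$, call episode $t$ an \emph{$\ell$-hit} if
\[
x_t\in C_{\theta^{\ell-1}}\qquad\text{and}\qquad\big(i_t=\theta_\ell\ \text{ or }\ x_t\in C_{\theta^\ell}\big).
\]
Let $\tau_\ell$ be the time of the $n$-th $\ell$-hit, and let $\tau_0=0$. Every episode with $x_t\in C_{\theta^\ell}$ is an $\ell$-hit. In particular every $(\ell+1)$-hit is an $\ell$-hit, so $\tau_0\le\tau_1\le\dots\le\tau_L$.

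\begin{lem}\label{lem:slow}
With probability at least $1/3$, $\tau_L>KLn/64$.
\end{lem}

\begin{proof}
Let $m=\lfloor Kn/16\rfloor$ and $E_\ell=\{\tau_\ell\le\tau_{\ell-1}+m\}$. We first show that $\Pr(E_\ell)\le1/2$.

Let $\PP_\theta$ be the law of the interaction with $M_\theta$. Let $\mathbb Q_\theta$ be its law when only the first $\ell-1$ terms of the sum in \eqref{eq:bonus} are kept. Those terms vanish on $I_{\theta^{\ell-1}}$, and outside that interval $u_\theta(x)$ is determined by $\theta^{\ell-1}$. Hence $\mathbb Q_\theta$ depends only on $\theta^{\ell-1}$.

Fix $\theta^{\ell-1}$ and an interaction history. Together they determine $\tau_{\ell-1}$. Up to time $\tau_{\ell-1}+m$, at most $n+m$ episodes have $x_t\in C_{\theta^{\ell-1}}$. Each of them is an $\ell$-hit for at most two values of $\theta_\ell$. So $E_\ell$ holds for at most $2(n+m)/n\le K/4$ values of $\theta_\ell$. It follows that $\E_\theta\,\mathbb Q_\theta(E_\ell)\le1/4$.

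The discarded terms are nonzero only on $\ell$-hits. On such an episode, the two success probabilities are $1/2+\alpha b$ and $1/2+\alpha b'$ with $0\le b'\le b\le1$. For fixed $b$, their Kullback--Leibler divergence is largest at $b'=0$, where it is at most $4\alpha^2$. The history stopped at $\tau_\ell$ contains $n$ such episodes. By the chain rule, the divergence between its laws under $\PP_\theta$ and $\mathbb Q_\theta$ is at most $4n\alpha^2=1/8$. This stopped history determines $E_\ell$, since $\tau_{\ell-1}\le\tau_\ell$. Pinsker's inequality gives $\PP_\theta(E_\ell)\le\mathbb Q_\theta(E_\ell)+1/4$, and so $\Pr(E_\ell)\le1/2$.

By Markov's inequality, with probability at least $1/3$ at most $3L/4$ of the events $E_\ell$ occur. In that case $\tau_L\ge(L/4)(m+1)>KLn/64$.
\end{proof}

\paragraph{Part 1.} Take $n=\lceil64T/(KL)\rceil$. Since $T\ge KL\ge512$, we have $n\le65T/(KL)\le T/2$. On the event of Lemma~\ref{lem:slow}, $\tau_L>T$, so fewer than $n$ of the first $T$ episodes have $x_t\in C_\theta$. By \eqref{eq:gaplow},
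\[
\E\,\Reg_T\ge\frac13\cdot\frac T2\cdot\frac\alpha{12}=\Omega\big(\sqrt{KLT}\big)=\Omega\big(\sqrt{BT}\big).
\]
This holds on average over $\theta$, and hence for some $\theta$.

\paragraph{Part 2.} Take $n=\lfloor1/(5408\,\epsilon^2)\rfloor\ge1$, so that $\alpha\ge13\epsilon$. By \eqref{eq:gaplow}, every $\epsilon$-equilibrium has $x\in C_\theta$. Suppose a learner finds one within $T_0$ episodes with probability at least $3/4$ in every model. Let it then deploy its output for $n$ further episodes. With probability at least $3/4$ we have $\tau_L\le T_0+n$. This event intersects the event of Lemma~\ref{lem:slow}, so $T_0+n>KLn/64$. Since $KL\ge512$, we conclude that $T_0\ge KLn/128=\Omega(B/\epsilon^2)$.\qed

\end{document}
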